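\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}

\title[The exact region determined by $\beta$, $\phi$, $\gamma$ and $\tau$]{The exact region determined by Blomqvist's beta, Spearman's footrule, Gini's gamma and Kendall's tau}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
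We determine which values Blomqvist's beta, Spearman's footrule, Gini's gamma and Kendall's tau can take simultaneously on a bivariate copula. These values form a four-dimensional convex body given by explicit linear and quadratic inequalities, two of which do not follow from the known regions for triplets of these measures. Every point of the body is attained by a shuffle of $M$ with at most $23$ pieces. We also find the exact regions for exchangeable copulas and for radially symmetric copulas. Both are strictly smaller, and neither is convex. By projection we obtain the exact region determined by Blomqvist's beta, Gini's gamma and Kendall's tau over all bivariate copulas.
\end{abstract}

\maketitle

\section{Introduction}

A single concordance measure says little about the copula of two random variables, so several measures are often considered together. Their values cannot be prescribed independently. The \emph{exact region} of a list of measures is the set of all vectors of values that come from one copula, and it contains every relation that holds between these measures.

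For pairs chosen among Spearman's rho $\rho$, Kendall's tau $\tau$, Gini's gamma $\gamma$, Blomqvist's beta $\beta$ and Spearman's footrule $\phi$, all exact regions are now known. For the pairs containing $\beta$ see \cite{Krus,Nels,KoBuKoMoOm}. The pair $(\tau,\rho)$ was settled in \cite{ScPaTr}, the pair $(\phi,\gamma)$ in \cite{KoBuMo}, the pairs $(\phi,\tau)$ and $(\gamma,\tau)$ in \cite{KoBuSt}, and the pairs $(\rho,\phi)$ and $(\rho,\gamma)$ in \cite{AnRo} and \cite{AnRoSt}.

The study of triplets began with the region of $(\beta,\phi,\gamma)$, due to Kokol Bukov\v{s}ek and Moj\v{s}kerc \cite{KoBuMo26}. Kokol Bukov\v{s}ek, Lazi\'c, Moj\v{s}kerc and Stopar \cite{KLMS} then proved that the region of $(\phi,\gamma,\tau)$ is a polyhedron whose boundary points are attained by shuffles of $M$. Ferbar Tratar et al.\ \cite{FKMORS} determined the region of $(\beta,\phi,\tau)$. They found that $\beta$ does not restrict $\tau$ once $\phi$ is known, and that their region is already filled by copulas which are exchangeable and radially symmetric.

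Here we extend the main theorem of \cite{KLMS} to the quadruplet $(\beta,\phi,\gamma,\tau)$. To our knowledge, no exact region of four of the classical measures has been described before. The three regions above are coordinate projections of the new one, and the fourth projection settles the remaining triplet $(\beta,\gamma,\tau)$. Neither of the two findings of \cite{FKMORS} just mentioned carries over to four measures. First, $\beta$ does restrict $\tau$ when both $\phi$ and $\gamma$ are known: we prove that every bivariate copula satisfies
\begin{equation}\label{eq:new}
\tfrac23\phi+\gamma-\tfrac23+\tfrac14(1-\beta)^2\ \le\ \tau\ \le\ -\tfrac23\phi+2\gamma+\tfrac23-\tfrac14(1+\beta)^2,
\end{equation}
and that these are the only relations missing from the known triplets. Second, the four values can certify that a copula is not exchangeable, or not radially symmetric. We show that exchangeability adds exactly one inequality to the description of the region, while radial symmetry adds exactly two. In each of these regions, every point is attained by a shuffle of $M$ which has the required symmetry and at most $23$ pieces.

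The inequalities come from writing $1-4\phi+3\tau$ as a multiple of the probability that two random intervals cross. This is a continuous analogue of a known way to count the inversions of a permutation by crossings and nestings, see \cite{MeVi,Cort}. We estimate the crossing probability using the signs and magnitudes of the centred variables, a decomposition that was applied to Gini's gamma in \cite{AnRoSt}. For the constructions we follow the plan of \cite{KLMS,FKMORS}, where a few families of shuffles are spread over the region by ordinal sums and, in \cite{KLMS}, by reflection.

Section~\ref{sec:prelim} fixes the notation and a convenient system of coordinates. Section~\ref{sec:nested} computes the four measures for a variant of the ordinal sum. Section~\ref{sec:region} contains the new inequalities, the constructions and the main result, Theorem~\ref{thm:main}. In Section~\ref{sec:concluding} we compute the volume of the region.

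\section{Preliminaries}\label{sec:prelim}

Write $\II=[0,1]$, let $\lambda$ be the Lebesgue measure, and let $\CC$ be the set of bivariate copulas, that is, of distribution functions of pairs $(U,V)$ with $U$ and $V$ uniform on $\II$. We refer to \cite{Nels} for the basic theory. The diagonal $\delta_C(u)=C(u,u)$ of $C\in\CC$ is the distribution function of $\max\{U,V\}$. It is increasing and $2$-Lipschitz. The copula $C$ is a \emph{shuffle of $M$ with at most $n$ pieces} if $V=h(U)$ almost surely, where $h$ is a bijection of $\II$ and $\II$ splits into at most $n$ intervals in whose interiors $h$ is affine with slope $1$ or $-1$.

The four measures are
\begin{align*}
\beta(C)&=4C(\tfrac12,\tfrac12)-1, &
\gamma(C)&=4\int_0^1\big(C(u,u)+C(u,1-u)\big)\,du-2,\\
\phi(C)&=6\int_0^1\delta_C(u)\,du-2, &
\tau(C)&=4\,\EE\, C(U,V)-1 .
\end{align*}
Since $\int_0^1\delta_C(u)\,du=1-\EE\max\{U,V\}$, we also have $\phi(C)=1-3\,\EE|U-V|$. We say that $C$ \emph{attains} the point
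$$T(C)=(\beta(C),\phi(C),\gamma(C),\tau(C)).$$

Throughout, we put
$$X=U-\tfrac12,\qquad Y=V-\tfrac12,\qquad R=\min\{|X|,|Y|\},$$
and primes denote an independent copy of these variables. None of $X$, $Y$, $R$ has atoms. The notation $\EE[Z;A]$ stands for $\EE[Z\mathbf 1_A]$. The copula $C$ is \emph{exchangeable} if $(Y,X)$ has the same distribution as $(X,Y)$, and \emph{radially symmetric} if $(-X,-Y)$ does.

The reflected copula $C^{\sigma_2}(u,v)=u-C(u,1-v)$ belongs to the pair $(X,-Y)$. Reflection changes the signs of $\beta$, $\gamma$ and $\tau$, and $\phi(C^{\sigma_2})=\phi(C)-\frac32\gamma(C)$, see \cite[Section~3]{KLMS}. Thus $T(C^{\sigma_2})=\cA(T(C))$ for the involution
$$\cA(\beta,\phi,\gamma,\tau)=(-\beta,\ \phi-\tfrac32\gamma,\ -\gamma,\ -\tau).$$

The proof of the main theorem uses the following three known relations, taken from \cite{KoBuMo}, \cite{KoBuKoMoOm} and \cite{KoBuSt}, respectively.

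\begin{proposition}\label{pro:old}
Every $C\in\CC$ satisfies
\begin{gather*}
\gamma(C)\le\tfrac43\phi(C)+\tfrac16,\\
\tfrac3{16}(1+\beta(C))^2-\tfrac12\le\phi(C)\le1-\tfrac38(1-\beta(C))^2,\\
\tfrac43\phi(C)-\tfrac13\le\tau(C)\le\tfrac23\phi(C)+\tfrac13 .
\end{gather*}
\end{proposition}

We define the \emph{profile} of a point $(\beta,\phi,\gamma,\tau)\in\RR^4$ to be the vector $(p,q,x,y,a,b)$, where
\begin{equation}\label{eq:profile}
\begin{aligned}
p&=\frac{1+\beta}4, &\qquad x&=\frac{1+2\phi}6, &\qquad a&=\frac{1-4\phi+3\tau}{12},\\
q&=\frac{1-\beta}4, & y&=\frac{1+2\phi-3\gamma}6, & b&=\frac{1-4\phi+6\gamma-3\tau}{12}.
\end{aligned}
\end{equation}
Its entries satisfy
\begin{equation}\label{eq:sums}
p+q=\tfrac12,\qquad x+y+a+b=\tfrac12,\qquad b-a=\tfrac12(\gamma-\tau).
\end{equation}
The profile determines the point, as $\beta=4p-1$, $\phi=3x-\frac12$, $\gamma=2(x-y)$ and $\tau=4(x+a)-1$. The involution $\cA$ interchanges $p$ with $q$, $x$ with $y$, and $a$ with $b$. By the profile of a copula $C$ we mean the profile of $T(C)$. It has the following probabilistic meaning.

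\begin{lemma}\label{lem:profile}
The profile of any $C\in\CC$ satisfies
\begin{equation}\label{eq:meaning}
\begin{aligned}
2p&=\PP(XY>0), &\quad x&=2\,\EE[R;XY>0], &\quad x+a&=\PP(X<X',\,Y<Y'),\\
2q&=\PP(XY<0), & y&=2\,\EE[R;XY<0], & y+b&=\PP(X<X',\,Y>Y'),
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:crossing}
a=\PP(X'<X<Y'<Y)+\PP(Y'<Y<X'<X).
\end{equation}
\end{lemma}

\begin{proof}
We have $p=C(\frac12,\frac12)$ and $x+a=\EE\, C(U,V)$, which gives the first and the third formula in the top row of \eqref{eq:meaning}. The second follows from $x=\frac12-\EE|X-Y|$ and the identity $|X-Y|=|X|+|Y|-2R\,\mathbf 1_{\{XY>0\}}$. The bottom row is the top row for $C^{\sigma_2}$.

As $\delta_C$ is the continuous distribution function of $\max\{U,V\}$, we have $\EE\,\delta_C(\max\{U,V\})=\frac12$. Therefore
$$\EE\,\delta_C(\min\{U,V\})=\EE\,\delta_C(U)+\EE\,\delta_C(V)-\tfrac12=\tfrac13(\phi(C)+2)-\tfrac12=x,$$
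and $a=\EE\big[C(U,V)-\delta_C(\min\{U,V\})\big]$. The difference $C(u,v)-\delta_C(\min\{u,v\})$ equals $\PP(U'<u<V'<v)$ for $u\le v$ and $\PP(V'<v<U'<u)$ for $v\le u$. This proves \eqref{eq:crossing}.
\end{proof}

\section{Concordance measures of a nested sum}\label{sec:nested}

Our copulas will be assembled from concentric layers. The formulas are simplest if the layers are not rescaled to total mass one. A \emph{block of radius} $\ell\ge0$ is a Borel measure $\mu$ on $[-\ell,\ell]^2$ whose two marginals are the Lebesgue measure on $[-\ell,\ell]$. Guided by \eqref{eq:meaning}, we define its profile by
\begin{align*}
2p(\mu)&=\mu\{st>0\}, & 2q(\mu)&=\mu\{st<0\},\\
x(\mu)&=2\int_{\{st>0\}}\min\{|s|,|t|\}\,d\mu, & y(\mu)&=2\int_{\{st<0\}}\min\{|s|,|t|\}\,d\mu,
\end{align*}
and
\begin{align*}
x(\mu)+a(\mu)&=(\mu\otimes\mu)\{s<s',\,t<t'\},\\
y(\mu)+b(\mu)&=(\mu\otimes\mu)\{s<s',\,t>t'\}.
\end{align*}
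The last two numbers are the masses of the unordered concordant and discordant pairs of points. Hence
\begin{equation}\label{eq:blocksums}
p(\mu)+q(\mu)=\ell,\qquad x(\mu)+y(\mu)+a(\mu)+b(\mu)=2\ell^2 .
\end{equation}
A block of radius $\frac12$ is the distribution of $(X,Y)$ for a copula, and by Lemma~\ref{lem:profile} the block and the copula have the same profile.

A block is exchangeable, or radially symmetric, if it is invariant under $(s,t)\mapsto(t,s)$, or under $(s,t)\mapsto(-s,-t)$, respectively. A \emph{piece} is the image of the Lebesgue measure on an interval under a map $s\mapsto(s,c+s)$ or $s\mapsto(s,c-s)$. If a block is a sum of finitely many pieces, their projections to either axis cannot overlap, because of the marginals. So a block of radius $\frac12$ which is a sum of $n$ pieces defines a shuffle of $M$ with at most $n$ pieces.

Let $M_\ell$ and $W_\ell$ be the blocks of radius $\ell$ carried by the lines $t=s$ and $t=-s$. They have both symmetries, and their profiles are $(\ell,0,2\ell^2,0,0,0)$ and $(0,\ell,0,2\ell^2,0,0)$.

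Given blocks $\mu$ and $\nu$ of radii $\ell$ and $k$, let $\tilde\nu$ be the image of $\nu$ under the map
\begin{equation}\label{eq:push}
(s,t)\mapsto(s+\ell\sgn s,\ t+\ell\sgn t).
\end{equation}
The \emph{nested sum} $\mu*\nu=\mu+\tilde\nu$ is a block of radius $\ell+k$. For $\nu=M_k$ it is the ordinal sum with one central summand used in \cite{KLMS}. The extremal copulas of \cite{AnRoSt} are nested sums with $\mu=W_\ell$.

\begin{proposition}\label{pro:nested}
Let $\mu$ and $\nu$ be blocks, and let $\ell$ be the radius of $\mu$. Each of the entries $p$, $q$, $a$, $b$ of $\mu*\nu$ is the sum of the corresponding entries of $\mu$ and $\nu$, while
$$x(\mu*\nu)=x(\mu)+x(\nu)+4\ell\,p(\nu),\qquad y(\mu*\nu)=y(\mu)+y(\nu)+4\ell\,q(\nu).$$
If $\mu$ and $\nu$ are both exchangeable, or both radially symmetric, then so is $\mu*\nu$.
\end{proposition}

\begin{proof}
The axes carry no mass. Off the axes, the map \eqref{eq:push} preserves signs and order in each coordinate, and it increases $\min\{|s|,|t|\}$ by $\ell$. This gives the formulas for $p$, $q$, $x$ and $y$. A point of $\mu$ and a point $(s,t)$ of $\tilde\nu$ are concordant if $st>0$ and discordant if $st<0$. Such mixed pairs therefore contribute $2\ell\cdot2p(\nu)$ to $x+a$ and $2\ell\cdot2q(\nu)$ to $y+b$. These are exactly the extra terms in $x$ and $y$, so $a$ and $b$ are additive. Finally, \eqref{eq:push} commutes with both symmetries.
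\end{proof}

We can thus enlarge a block to a copula without changing $a$ and $b$, and we can vary $x$ and $y$ by placing the additional mass partly inside and partly outside the block.

\begin{lemma}\label{lem:completion}
Let $\mu$ be a block with profile $(p_0,q_0,x_0,y_0,a,b)$ which is a sum of at most $16$ pieces, each contained in a closed quadrant. Let $p+q=\frac12$, $0\le i\le p-p_0$ and $0\le j\le q-q_0$. Put $k=q-q_0-j$ and
$$\mu_{i,j}=\big(\big((M_i*W_j)*\mu\big)*M_{p-p_0-i}\big)*W_k .$$
Then $\mu_{i,j}$ defines a shuffle of $M$ with at most $23$ pieces, which is exchangeable if $\mu$ is, and radially symmetric if $\mu$ is. Its profile is $(p,q,x(\mu_{i,j}),y(\mu_{i,j}),a,b)$, where
\begin{equation}\label{eq:yij}
y(\mu_{i,j})=y_0+2j^2+4ij+4(i+j)q_0+2k(1-k).
\end{equation}
Moreover,
\begin{equation}\label{eq:ends}
x(\mu_{p-p_0,0})=x_0+2(p^2-p_0^2),\qquad y(\mu_{0,q-q_0})=y_0+2(q^2-q_0^2).
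\end{equation}
\end{lemma}

\begin{proof}
The map \eqref{eq:push} splits a piece only where the piece crosses an axis. Hence the five layers contribute at most $1+2+16+2+2=23$ pieces. The symmetries, the entries $p,q,a,b$ and formula \eqref{eq:yij} follow from four applications of Proposition~\ref{pro:nested}. For $i=k=0$, formula \eqref{eq:yij} becomes the second equality in \eqref{eq:ends}. For $i=p-p_0$ and $j=0$, the same proposition gives $x(\mu_{i,0})=2i^2+x_0+4ip_0$, which is the first one.
\end{proof}

\section{Exact region beta-phi-gamma-tau}\label{sec:region}

We now study the set $\Omega_{\beta,\phi,\gamma,\tau}=\{T(C)\mid C\in\CC\}$ and its analogues for symmetric copulas. For $C\in\CC$ and $r\in[-\frac12,\frac12]$ put
$$g_C(r)=\tfrac12+r-\delta_C(\tfrac12+r)=\PP(X<r<Y)=\PP(Y<r<X).$$
This function is $1$-Lipschitz, and $g_C(0)=q$. All our new inequalities rest on one estimate of the crossing probability \eqref{eq:crossing}.

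\begin{lemma}\label{lem:key}
For every $C\in\CC$,
$$a\ge\EE\big[\min\{g_C(R),g_C(-R)\};\,XY<0\big]-q^2 .$$
\end{lemma}

\begin{proof}
The event $K=\{X'<X<Y'<Y\}\cup\{X<X'<Y<Y'\}$ is unchanged when the two copies are interchanged, and $\PP(R=R')=0$. Hence
$$\PP(X'<X<Y'<Y)=\tfrac12\PP(K)=\PP(K\cap\{R'<R\}).$$
Fix a value of $(X,Y)$ with $X<0<Y$, write $r=R$, and let
$$N(r)=\PP(X'<-r,\ Y'>r)=\PP(X'<0<Y',\ R'>r).$$
If $Y=r$, then $X\le-r$. In this case the event $\{-r<X'<r<Y'\}$ implies both $X<X'<Y<Y'$ and $R'<r$, and its probability is $g_C(r)-N(r)$. Otherwise $X=-r$ and $Y>r$. Then the event $\{X'<-r<Y'<r\}$ implies both $X'<X<Y'<Y$ and $R'<r$, and its probability is $g_C(-r)-N(r)$.

In either case, the conditional probability of $K\cap\{R'<R\}$ is at least $\min\{g_C(r),g_C(-r)\}-N(r)$. Furthermore,
$$\EE[N(R);\,X<0<Y]=\PP(X<0<Y,\ X'<0<Y',\ R'>R)=\tfrac12q^2 .$$
Integration over $\{X<0<Y\}$ now yields
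$$\PP(X'<X<Y'<Y)\ge\EE\big[\min\{g_C(R),g_C(-R)\};\,X<0<Y\big]-\tfrac12q^2 .$$
Interchanging $X$ and $Y$ changes none of $g_C$, $R$ and $q$. It gives the same estimate for $\PP(Y'<Y<X'<X)$, with the expectation taken over $\{Y<0<X\}$. By \eqref{eq:crossing}, the sum of the two estimates is the claim.
\end{proof}

\begin{lemma}\label{lem:bounds}
Every $C\in\CC$ satisfies $y\ge2q^2-2a$ and $x\ge2p^2-2b$. These are, respectively, the lower and the upper bound in \eqref{eq:new}.
\end{lemma}

\begin{proof}
Since $g_C(\pm R)\ge q-R$, Lemma~\ref{lem:key} and \eqref{eq:meaning} give $a\ge2q^2-\frac12y-q^2$. This is the first inequality, and the second is the first for $C^{\sigma_2}$. To obtain \eqref{eq:new}, note that
$$y+2a=\tfrac16(2-2\phi-3\gamma+3\tau)\qquad\text{and}\qquad x+2b=\tfrac16(2-2\phi+6\gamma-3\tau)$$
by \eqref{eq:profile}.
\end{proof}

For symmetric copulas we need two further inequalities,
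\begin{align}
\gamma-\tau&\le\tfrac18(1+\beta)^2+(1+\beta)\sqrt{\tfrac16(1-4\phi+3\tau)},\label{eq:S1}\\
\tau-\gamma&\le\tfrac18(1-\beta)^2+(1-\beta)\sqrt{\tfrac16(1-4\phi+6\gamma-3\tau)}.\label{eq:S2}
\end{align}
In terms of the profile they read
$$b-a\le p^2+2p\sqrt{2a}\qquad\text{and}\qquad a-b\le q^2+2q\sqrt{2b},$$
so $\cA$ interchanges them. For $p,q,a,b\ge0$ they can also be written as
\begin{equation}\label{eq:roots}
\sqrt{a+b}\le p+\sqrt{2a}\qquad\text{and}\qquad\sqrt{a+b}\le q+\sqrt{2b}.
\end{equation}

\begin{lemma}\label{lem:symmetric}
If $g_C$ is an even function, then $T(C)$ satisfies \eqref{eq:S1}. Consequently, exchangeable copulas satisfy \eqref{eq:S2}, and radially symmetric copulas satisfy both \eqref{eq:S1} and \eqref{eq:S2}.
\end{lemma}

\begin{proof}
Suppose that $g_C$ is even, and define
$$f(r)=\tfrac12-r-\tfrac12\PP(R>r),\qquad r\in[0,\tfrac12].$$
Both $|X|$ and $|Y|$ are uniform on $[0,\frac12]$. Thus $\PP(R>r)\le1-2r$, and $0\le\PP(r_1<R\le r_2)\le4(r_2-r_1)$ for $r_1\le r_2$. It follows that $f$ is nonnegative and $1$-Lipschitz, with $f(0)=f(\frac12)=0$. Next,
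$$\PP(XY>0,\,R>r)=\PP(X<-r,\,Y<-r)+\PP(X>r,\,Y>r)=1-2r-2g_C(r),$$
whence $g_C(r)=f(r)+\frac12\PP(XY<0,\,R>r)$. Since $\PP(XY<0,\,X'Y'<0,\,R'>R)=2q^2$, Lemma~\ref{lem:key} takes the form
\begin{equation}\label{eq:af}
a\ge\EE[f(R);\,XY<0].
\end{equation}

For $z\ge0$ let $\Lambda(z)=\PP(f(R)>z)$. The distribution function of $R$ is $2r+2f(r)$, and $f$ takes the value $z$ at both ends of every component of the open set $\{f>z\}$. Therefore $\Lambda(z)=2\lambda\{f>z\}$. This has two consequences. First, by \eqref{eq:meaning} and \eqref{eq:sums},
\begin{equation}\label{eq:area}
\int_0^\infty\Lambda(z)\,dz=2\int_0^{1/2}f(r)\,dr=\tfrac14-\EE R=\tfrac14-\tfrac12(x+y)=\tfrac12(a+b).
\end{equation}
Second,
\begin{equation}\label{eq:slope}
\Lambda(z_1)\ge\Lambda(z_2)+4(z_2-z_1)\qquad\text{if }0\le z_1<z_2\text{ and }\Lambda(z_2)>0 .
\end{equation}
Indeed, by the Lipschitz property, the set $\{z_1<f\le z_2\}$ contains an interval of length $z_2-z_1$ to the left of the infimum of $\{f>z_2\}$, and another one to the right of its supremum.

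As $\Lambda$ is right-continuous and eventually zero, there is a least $z_0\ge0$ with $\Lambda(z_0)\le2p$. From \eqref{eq:slope} we get $\Lambda(z)\ge2p+4(z_0-z)$ for $0\le z<z_0$, by letting $z_2$ increase to $z_0$. We also get $\Lambda(z)\le\max\{0,2p-4(z-z_0)\}$ for $z>z_0$. Because $\PP(XY>0)=2p$, inequality \eqref{eq:af} gives
$$a\ge\int_0^{z_0}\PP(f(R)>z,\ XY<0)\,dz\ge\int_0^{z_0}(\Lambda(z)-2p)\,dz\ge2z_0^2 .$$
Combining this chain with \eqref{eq:area}, we obtain
$$\tfrac12(a+b)=\int_0^{z_0}(\Lambda(z)-2p)\,dz+2pz_0+\int_{z_0}^\infty\Lambda(z)\,dz\le a+p\sqrt{2a}+\tfrac12p^2,$$
which is \eqref{eq:S1}.

If $C$ is exchangeable, then $g_{C^{\sigma_2}}(r)=C(\frac12+r,\frac12-r)$ is even. So $C^{\sigma_2}$ satisfies \eqref{eq:S1}, and $C$ satisfies \eqref{eq:S2}. If $C$ is radially symmetric, then $g_C(-r)=\PP(-X<-r<-Y)=g_C(r)$. In this case $C^{\sigma_2}$ is radially symmetric too, and both inequalities follow.
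\end{proof}

Let $\Omega$ be the set of all $(\beta,\phi,\gamma,\tau)\in\RR^4$ that satisfy
\begin{equation}\label{eq:Omega}
\begin{gathered}
-1\le\beta\le1,\qquad \gamma\le\tfrac43\phi+\tfrac16,\\
\tfrac3{16}(1+\beta)^2-\tfrac12\le\phi\le1-\tfrac38(1-\beta)^2,\\
\tfrac3{16}(1-\beta)^2-\tfrac12\le\phi-\tfrac32\gamma\le1-\tfrac38(1+\beta)^2,\\
\tau\ge\max\big\{\tfrac43\phi-\tfrac13,\ -\tfrac23\phi+\gamma-\tfrac13,\ \tfrac23\phi+\gamma-\tfrac23+\tfrac14(1-\beta)^2\big\},\\
\tau\le\min\big\{-\tfrac43\phi+2\gamma+\tfrac13,\ \tfrac23\phi+\tfrac13,\ -\tfrac23\phi+2\gamma+\tfrac23-\tfrac14(1+\beta)^2\big\}.
\end{gathered}
\end{equation}
Each inequality defines a closed convex set, and $\Omega$ is bounded, so $\Omega$ is compact and convex. Substitution of \eqref{eq:profile} shows that a point lies in $\Omega$ if and only if its profile satisfies
\begin{equation}\label{eq:Omega-profile}
\begin{gathered}
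p,q,a,b\ge0,\qquad a+b\le\tfrac14,\\
x\ge\max\{p^2,\ 2p^2-a-b,\ b-a,\ 2p^2-2b\},\\
y\ge\max\{q^2,\ 2q^2-a-b,\ a-b,\ 2q^2-2a\}.
\end{gathered}
\end{equation}
In detail, the first line of \eqref{eq:Omega} says $p,q\ge0$ and $a+b\le\frac14$. The second says $x\ge p^2$ and $y\ge2q^2-a-b$, and the third says $y\ge q^2$ and $x\ge2p^2-a-b$. The lower bounds for $\tau$ are $a\ge0$, $x\ge b-a$ and $y\ge2q^2-2a$. The upper bounds are $b\ge0$, $y\ge a-b$ and $x\ge2p^2-2b$. The symmetry of \eqref{eq:Omega-profile} shows that $\cA(\Omega)=\Omega$.

To attain the points of $\Omega$ we use two families of blocks. The blocks of the first family have both symmetries.

\begin{lemma}\label{lem:first}
Let $p_0,q_0,x_0,y_0,a,b$ be nonnegative numbers with
$$(p_0+q_0)^2=x_0+y_0=a+b,\qquad p_0^2\le x_0\le2b,\qquad q_0^2\le y_0\le2a .$$
Then $(p_0,q_0,x_0,y_0,a,b)$ is the profile of an exchangeable and radially symmetric block which is a sum of at most $16$ pieces, each contained in a closed quadrant.
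\end{lemma}

\begin{proof}
Put $\ell=p_0+q_0$. Since $q_0^2\le y_0\le\ell^2-p_0^2=q_0^2+2p_0q_0$, we can write $y_0=q_0^2+4eq_0$ with $e\in[0,\frac{p_0}2]$. Let
$$S=[-\tfrac\ell2,-e-\tfrac{q_0}2]\cup[-e,0]\cup[e,e+\tfrac{q_0}2].$$
We ignore finitely many points in what follows. The map $t\mapsto|t|$ is a measure preserving bijection from $S$ to $[0,\frac\ell2]$, so $S$ and $-S$ partition $[-\frac\ell2,\frac\ell2]$. Let $h_0$ be the increasing measure preserving bijection from $[-\ell,-\frac\ell2]$ to $S$. For $w\in[0,\frac\ell2]$, reverse it on an initial interval of length $w$:
$$h(s)=\begin{cases}h_0(w-2\ell-s); & -\ell\le s\le w-\ell,\\ h_0(s); & w-\ell<s\le-\frac\ell2.\end{cases}$$
Let $\mu_1,\mu_2,\mu_3,\mu_4$ be the images of the Lebesgue measure on $[-\ell,-\frac\ell2]$ under the maps sending $s$ to
$$(s,h(s)),\qquad(h(s),s),\qquad(-s,-h(s)),\qquad(-h(s),-s).$$
They lie to the left of, below, to the right of, and above the square $[-\frac\ell2,\frac\ell2]^2$, respectively. Each is a sum of at most four pieces contained in closed quadrants. Their sum $\mu$ has both symmetries. It is a block of radius $\ell$, because the sets $[-\ell,-\frac\ell2]$, $S$, $[\frac\ell2,\ell]$ and $-S$ partition $[-\ell,\ell]$.

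At each of the four displayed points, the smaller absolute value of the two coordinates is $|h(s)|$, and the coordinates have opposite signs exactly when $h(s)>0$. Hence $q(\mu)=q_0$, $p(\mu)=p_0$, and
$$y(\mu)=8\int_e^{e+q_0/2}r\,dr=y_0,\qquad x(\mu)=8\int_0^{\ell/2}r\,dr-y_0=x_0 .$$

It remains to count the discordant pairs. Inside each $\mu_k$ they have mass $\frac12w^2$. All pairs between $\mu_1$ and $\mu_2$, and all pairs between $\mu_3$ and $\mu_4$, are discordant, and together they have mass $\frac12\ell^2$. All pairs between $\mu_1$ and $\mu_4$, and between $\mu_2$ and $\mu_3$, are concordant. A point $(s,t)$ of $\mu_1$ and a point $(-s',-t')$ of $\mu_3$ are discordant exactly when $t+t'>0$. This means that, of the two numbers $t,t'\in S$, the one with the larger absolute value is positive. Such pairs have mass $2\int_e^{e+q_0/2}r\,dr=\frac14y_0$. By symmetry, the same holds for $\mu_2$ and $\mu_4$. Altogether,
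$$y_0+b(\mu)=2w^2+\tfrac12\ell^2+\tfrac12y_0,\qquad\text{that is,}\qquad b(\mu)=\tfrac12x_0+2w^2 .$$
The assumptions give $0\le b-\frac12x_0=\frac12\ell^2-(a-\frac12y_0)\le\frac12\ell^2$. So some $w\in[0,\frac\ell2]$ yields $b(\mu)=b$, and then $a(\mu)=a$ by \eqref{eq:blocksums}.
\end{proof}

The second family is needed for the points that violate \eqref{eq:S1}.

\begin{lemma}\label{lem:second}
Let $p_0,q_0\ge0$, $0\le2a\le q_0^2$ and $b=a+p_0^2+2p_0q_0$. Then
$$(p_0,\ q_0,\ b-a,\ 2q_0^2-2a,\ a,\ b)$$
is the profile of an exchangeable block which is a sum of at most $6$ pieces, each contained in a closed quadrant.
\end{lemma}

\begin{proof}
Put $\ell=p_0+q_0$ and choose $c,d\ge0$ with $c+d=q_0$ and $2cd=a$. Split $[-\ell,\ell]$ into consecutive intervals $J_1,\dots,J_6$ of lengths $d,p_0,c,d,p_0,c$, so that $J_3$ and $J_4$ meet at $0$. Let $\mu$ be the sum of the six pieces of slope $-1$ on the opposite diagonals of the squares $J_k\times J_{\pi(k)}$, where $\pi=(4,2,6,1,5,3)$. As $\pi$ is an involution, $\mu$ is an exchangeable block.

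The coordinates have equal signs on the second and the fifth piece, and opposite signs on the others. Hence $p(\mu)=p_0$ and $q(\mu)=q_0$. The mean values of $\min\{|s|,|t|\}$ on the six pieces are
$$\tfrac d2,\quad c+\tfrac{p_0}4,\quad\tfrac c2,\quad\tfrac d2,\quad d+\tfrac{p_0}4,\quad\tfrac c2 .$$
Therefore $x(\mu)=p_0^2+2p_0q_0=b-a$ and $y(\mu)=2c^2+2d^2=2q_0^2-2a$. Two points are concordant exactly when the indices of their pieces form one of the pairs
$$\{1,3\},\ \{4,6\},\ \{1,5\},\ \{4,5\},\ \{2,3\},\ \{2,6\},\ \{2,5\}.$$
Thus $x(\mu)+a(\mu)=2cd+2p_0d+2p_0c+p_0^2$, which gives $a(\mu)=a$. Finally, $b(\mu)=b$ by \eqref{eq:blocksums}.
\end{proof}

Together with Lemma~\ref{lem:completion}, these two families cover half of $\Omega$.

\begin{proposition}\label{pro:half}
Every point $T\in\Omega$ with $\tau\le\gamma$ is attained by an exchangeable shuffle of $M$ with at most $23$ pieces. If $T$ also satisfies \eqref{eq:S1}, the shuffle can be chosen radially symmetric as well.
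\end{proposition}

\begin{proof}
Let $(p,q,x,y,a,b)$ be the profile of $T$. It satisfies \eqref{eq:Omega-profile}, and $a\le b$ by \eqref{eq:sums}. We will find a family of blocks $\nu$ of the form given in Lemma~\ref{lem:completion}, all with the prescribed entries $p,q,a,b$, such that
\begin{enumerate}[(a)]
\item the family is indexed by a convex set, on which $y(\nu)$ is continuous,
\item one member has $y(\nu)\le y$,
\item one member has $x(\nu)\le x$.
\end{enumerate}
Since $x(\nu)+y(\nu)=\frac12-a-b=x+y$, the member in (c) has $y(\nu)\ge y$. By the intermediate value theorem, some member then has $y(\nu)=y$ and $x(\nu)=x$, so it attains $T$.

\emph{Case 1: $T$ satisfies \eqref{eq:S1}.} Put $\ell=\sqrt{a+b}$. From $a\le b$, $a+b\le\frac14$ and \eqref{eq:roots} we get
\begin{equation}\label{eq:ell}
2a\le\ell^2\le2b,\qquad\ell\le p+\min\{q,\sqrt{2a}\}.
\end{equation}
Let $\Theta$ be the set of all nonnegative vectors $(p_0,q_0,x_0,y_0,i,j)$ with
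\begin{gather*}
p_0+q_0=\ell,\qquad x_0+y_0=\ell^2,\qquad p_0+i\le p,\qquad q_0+j\le q,\\
p_0^2\le x_0\le2b,\qquad q_0^2\le y_0\le2a .
\end{gather*}
This set is convex. For a point of $\Theta$, take the block $\mu$ from Lemma~\ref{lem:first} and put $\nu=\mu_{i,j}$. Then $\nu$ has both symmetries, and (a) holds by \eqref{eq:yij}.

For (b), choose
$$q_0=\min\{q,\sqrt{2a}\},\qquad y_0=q_0^2,\qquad i=0,\qquad j=q-q_0 .$$
By \eqref{eq:ell}, we have $p_0=\ell-q_0\in[0,p]$ and $x_0=\ell^2-q_0^2\in[p_0^2,2b]$. So this is a point of $\Theta$, and \eqref{eq:ends} gives
$$y(\nu)=2q^2-q_0^2=\max\{q^2,\,2q^2-2a\}\le y .$$

For (c), choose
$$p_0=\min\{p,\ell\},\qquad x_0=\max\{p_0^2,\,b-a\},\qquad i=p-p_0,\qquad j=0 .$$
By \eqref{eq:ell}, the number $q_0=\ell-p_0$ lies between $0$ and $\min\{q,\sqrt{2a}\}$. Moreover, $x_0\le\ell^2\le2b$, and $y_0=\ell^2-x_0=\min\{\ell^2-p_0^2,\,2a\}$ lies in $[q_0^2,2a]$. So this is again a point of $\Theta$. By \eqref{eq:ends},
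$$x(\nu)=\begin{cases}\max\{p^2,\,b-a\}; & p\le\ell,\\ 2p^2-a-b; & p>\ell,\end{cases}$$
and both values are at most $x$.

\emph{Case 2: $T$ does not satisfy \eqref{eq:S1}.} Adding the inequalities $x\ge b-a$ and $y\ge2q^2-2a$, and using $x+y=\frac12-a-b$, we find $b-a\le\frac14-q^2=p^2+2pq$. Hence
$$p^2+2p\sqrt{2a}<b-a\le p^2+2pq .$$
It follows that $p>0$ and that $b-a=p^2+2pq_0$ for some $q_0$ with $\sqrt{2a}<q_0\le q$. Let $\mu$ be the block from Lemma~\ref{lem:second} with this $q_0$ and with $p_0=p$. Consider the exchangeable blocks $\nu=\mu_{0,j}$ for $j\in[0,q-q_0]$. Property (a) holds by \eqref{eq:yij}. By \eqref{eq:ends},
$$y(\mu_{0,q-q_0})=2q^2-2a\le y\qquad\text{and}\qquad x(\mu_{0,0})=b-a\le x,$$
so (b) and (c) hold as well.
\end{proof}

Reflection supplies the other half, and we arrive at the main result.

\begin{theorem}\label{thm:main}
Let $\Omega$ be the set defined in \eqref{eq:Omega}. The exact region determined by Blomqvist's beta, Spearman's footrule, Gini's gamma and Kendall's tau is
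\begin{enumerate}[(i)]
\item the set $\Omega$, for the class of all bivariate copulas;
\item the set of points of $\Omega$ satisfying \eqref{eq:S2}, for the class of exchangeable copulas;
\item the set of points of $\Omega$ satisfying \eqref{eq:S1} and \eqref{eq:S2}, for the class of radially symmetric copulas, and also for the class of copulas with both symmetries.
\end{enumerate}
In each case, every point of the region is attained by a shuffle of $M$ which belongs to the class in question and has at most $23$ pieces.
\end{theorem}

\begin{proof}
Let $C\in\CC$. Its profile has $p,q\ge0$, and Proposition~\ref{pro:old} says that
$$a+b\le\tfrac14,\qquad x\ge p^2,\qquad y\ge2q^2-a-b,\qquad a\ge0,\qquad y\ge a-b .$$
These inequalities, the same inequalities for $C^{\sigma_2}$, and Lemma~\ref{lem:bounds} make up the system \eqref{eq:Omega-profile}. Hence $T(C)\in\Omega$. The additional inequalities in (ii) and (iii) are necessary by Lemma~\ref{lem:symmetric}.

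Conversely, let $T$ belong to the set in (i), (ii) or (iii). If $\tau\le\gamma$, Proposition~\ref{pro:half} provides a shuffle in the required class. If $\tau>\gamma$, apply that proposition to $\cA(T)\in\Omega$ and call the resulting shuffle $C$. Then $C^{\sigma_2}$ is a shuffle of $M$ with at most $23$ pieces, and it attains $T$. This settles (i). In cases (ii) and (iii), the point $T$ satisfies \eqref{eq:S2}. So $\cA(T)$ satisfies \eqref{eq:S1}, and $C$ can be chosen with both symmetries. Then $(X,Y)$ has the same distribution as $(-Y,-X)$ and as $(-X,-Y)$. Consequently $(X,-Y)$ has the same distribution as $(-Y,X)$ and as $(-X,Y)$, which means that $C^{\sigma_2}$ has both symmetries too.
\end{proof}

Eliminating $\phi$ gives the one triplet of these four measures that is not covered by \cite{KoBuMo26,KLMS,FKMORS}.

\begin{corollary}\label{cor:bgt}
A triplet $(\beta,\gamma,\tau)$ is attained by a bivariate copula if and only if $-1\le\beta\le1$ and
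\begin{gather*}
\tfrac38(1+\beta)^2-1\le\gamma\le1-\tfrac38(1-\beta)^2,\\
\tau\ge\max\big\{\tfrac14(1+\beta)^2-1,\ \tfrac23\gamma-\tfrac13,\ \gamma-\tfrac12+\tfrac18(1-\beta)^2,\ 2\gamma-1+\tfrac38(1-\beta)^2\big\},\\
\tau\le\min\big\{1-\tfrac14(1-\beta)^2,\ \tfrac23\gamma+\tfrac13,\ \gamma+\tfrac12-\tfrac18(1+\beta)^2,\ 2\gamma+1-\tfrac38(1+\beta)^2\big\}.
\end{gather*}
\end{corollary}

\begin{proof}
Fix $\beta\in[-1,1]$, $\gamma$ and $\tau$. Put $P=\frac14(1+\beta)^2$ and $Q=\frac14(1-\beta)^2$, so that $P,Q\ge0$ and $P+Q\le1$. In place of $\phi$ we use the variable $z=2(x+y)=\frac13(2+4\phi-3\gamma)$. Then
$$4x=z+\gamma,\qquad4y=z-\gamma,\qquad4a=1+\tau-\gamma-z,\qquad4b=1-\tau+\gamma-z .$$
The system \eqref{eq:Omega-profile} gives five lower bounds for $z$, which label the rows of the table below, and six upper bounds. Three of the upper bounds label the columns. The other three arise from them by changing the signs of $\beta$, $\gamma$ and $\tau$, an operation that permutes the lower bounds. Each entry expresses that its lower bound does not exceed its upper bound.
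$$\renewcommand{\arraystretch}{1.35}
\begin{array}{c|lll}
 & 1+\tau-\gamma & 2+2\tau-3\gamma-2Q & 2-\gamma-2Q\\ \hline
\frac12 & \tau\ge\gamma-\frac12 & \tau\ge\frac32\gamma-\frac34+Q & \gamma\le\frac32-2Q\\
P-\gamma & \tau\ge P-1\ \ (\star) & \tau\ge\gamma-1+Q+\frac12P & P+2Q\le2\\
Q+\gamma & \tau\ge2\gamma-1+Q & \tau\ge2\gamma-1+\frac32Q\ \ (\star) & \gamma\le1-\frac32Q\ \ (\star)\\
\gamma-2\tau & \tau\ge\frac23\gamma-\frac13\ \ (\star) & \tau\ge\gamma-\frac12+\frac12Q\ \ (\star) & \tau\ge\gamma-1+Q\\
2\tau-\gamma & \tau\le1 & \gamma\le1-Q & \tau\le1-Q\ \ (\star)
\end{array}$$
By Theorem~\ref{thm:main}, the triplet is attained exactly when all entries hold both for $(\beta,\gamma,\tau)$ and for $(-\beta,-\gamma,-\tau)$. The top entry of the middle column is the average of the two starred entries below it. Given $P,Q\ge0$ and $P+Q\le1$, every other unstarred entry is automatic or follows from a single starred one. The six starred entries and their sign changes are the twelve inequalities in the statement.
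\end{proof}

Two examples show that the new inequalities cannot be dropped.

\begin{example}\label{ex:new}
Let $\beta=0$ and $\phi=\gamma=\frac58$. The region of $(\phi,\gamma,\tau)$ from \cite{KLMS} and the region of $(\beta,\phi,\tau)$ from \cite{FKMORS} both allow every $\tau\in[\frac12,\frac34]$. By Theorem~\ref{thm:main}, the triplet $(0,\frac58,\frac58)$ is attained, but the exact range of $\tau$ is $[\frac58,\frac34]$, an interval of half the length. The point $(0,\frac58,\frac58,\frac12)$ is excluded from $\Omega$ only by the lower bound in \eqref{eq:new}, and its image under $\cA$ only by the upper bound.
\end{example}

\begin{example}\label{ex:symmetry}
Let $\beta=0$ and $\phi=\gamma=\frac14$. Then $p=q=\frac14$, $a=\frac14\tau$ and $b=\frac18-\frac14\tau$. By Theorem~\ref{thm:main} and \eqref{eq:roots}, the exact ranges of $\tau$ over all copulas, over exchangeable copulas and over radially symmetric copulas are, respectively,
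$$\Big[0,\ \frac12\Big],\qquad\Big[0,\ \frac{1+2\sqrt2}8\Big],\qquad\Big[\frac{3-2\sqrt2}8,\ \frac{1+2\sqrt2}8\Big].$$
So the three regions in Theorem~\ref{thm:main} are distinct. In particular, the point $(0,\frac14,\frac14,\frac12)$ is attained, but only by copulas with neither symmetry. It is the midpoint of $(1,1,1,1)$ and $(-1,-\frac12,-\frac12,0)$. These two points are attained by $V=U$ and by $V=U+\frac12\pmod1$, whose copulas have both symmetries. Hence the regions in (ii) and (iii) are not convex.
\end{example}

\section{Concluding remarks}\label{sec:concluding}

Theorem~\ref{thm:main} lists all relations between $\beta$, $\phi$, $\gamma$ and $\tau$ for bivariate copulas. As in \cite{KLMS}, the strength of these relations can be expressed by the volume of the region.

Fix $p\in[0,\frac12]$ and write $m=\frac14-q^2$ and $n=\frac14-p^2$. Given the first three lines of \eqref{eq:Omega}, comparison of the lower and upper bounds for $\tau$ adds only the condition $x+y\le\frac12$. The possible pairs $(x,y)$ thus form the hexagon
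$$p^2\le x\le2m,\qquad q^2\le y\le2n,\qquad\tfrac14\le x+y\le\tfrac12 .$$
Over this hexagon, the least value of Kendall's tau is
$$\tau_{\min}=4\max\{x,\ \tfrac14-\tfrac12y,\ x+q^2-\tfrac12y\}-1 .$$
The parts on which the first, the second and the third term is the largest are listed below, each with the integral of $-\frac14\tau_{\min}$ over it:
$$\renewcommand{\arraystretch}{1.35}
\begin{array}{l@{\qquad}l}
\{2q^2\le y\le2n,\ \frac14-\frac12y\le x\le\frac12-y\}, & \frac14(m^2-p^4)-(m^3-p^6),\\
\{p^2\le x\le m,\ \frac14-x\le y\le\frac12-2x\}, & \frac14(n^3-q^6),\\
\{m\le x\le2m,\ q^2\le y\le2q^2\}, & \frac14mq^2(3q^2-2m).
\end{array}$$
The sum of the three expressions has integral $\frac{43}{53760}$ over $p\in[0,\frac12]$. Because $\cA$ preserves $\Omega$, the largest value of $\tau$ has the same total integral as $-\tau_{\min}$. With $d\beta\,d\phi\,d\gamma=24\,dp\,dx\,dy$ we obtain
$$\mathrm{vol}(\Omega)=24\cdot2\cdot4\cdot\frac{43}{53760}=\frac{43}{280}.$$
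This is about $1.28\%$ of the volume of the box $[-1,1]\times[-\frac12,1]\times[-1,1]^2$.

The regions of $(\beta,\phi,\gamma)$ and $(\phi,\gamma,\tau)$ have volumes $\frac{19}{40}$ and $\frac3{16}$, see \cite{KoBuMo26,KLMS}. Hence, given the other three measures, the interval of possible values of $\tau$ has average length $\frac{43}{133}\approx0.323$, and the interval of possible values of $\beta$ has average length $\frac{86}{105}\approx0.819$.

Spearman's rho is the one classical measure not treated here. The region of all five measures projects onto $\Omega$ and onto the regions found in \cite{ScPaTr,AnRo,AnRoSt}, and we leave its description open.

\end{document}
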